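# Approximate Reduction of Black-Box Blending Models to Linear Blending Indices

Claude

*Autonomous unpublished manuscript*

***Abstract*—** The quality of a blend can be predicted by blending indices, which are averaged linearly, or by a black box such as a neural network. We bound what the black box can gain. Suppose that, over a compact convex set of stocks, the recipe fractions and $d$ continuous measurements of each feed determine an $L$-Lipschitz property of every blend to within $\varepsilon$. Then the property is within $O(\sqrt{d\varepsilon L})$ of a function of $d$ linear indices, whatever the number of feeds or chemical components. This order is optimal for $d\ge3$ and $\varepsilon\le L/d$. If the black box is accurate only for two feeds, one rule with $d$ indices still predicts every blend of $n\ge2$ feeds within $O(d^{7/4}\sqrt{\varepsilon L\log n})$, and the dependence on $n$ cannot be removed. For a single property predicted from noisy readings of itself, we also give a dead-zone learning law whose number of updates does not depend on the number of feeds.

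***Keywords*—** Blending index, black-box modeling, stability, dead zone, crude oil.

## I. Introduction

Crude oils are blended to meet a specification at low cost, and most of their properties do not mix linearly. The traditional remedy is a blending index: the property of each feed is transformed, the results are averaged, and the average is transformed back [1]. Such rules keep recipe optimization linear, but they are empirical.

Li and Yu [2] take the other route and fit a neural network to the flow rates and API gravities of the feeds. They distinguish a distributed model, made of two-feed blenders, from an integrated model of the whole terminal. Both assume that a few measurements of the feeds determine the product up to a small error. This assumption looks harmless, and a network appears far more flexible than an index. We ask what the assumption itself implies.

The exact case is classical. A consistent, continuous, strictly monotone mean is a quasi-arithmetic mean [3], [4], and related representations hold for utilities and abstract mixtures [5], [6]. If mixing descends exactly through a smooth submersion, the induced law is locally affine [7]. Measured properties, however, never determine a blend exactly. Chambers and Echenique [8] prove approximate representations for a single utility, with errors on the probability scale that grow with the number of prizes. For linear problems, Borsuk's theorem bounds the power of continuous measurements [9], and Ullrich [10] recently obtained the sharp order in the comparison with linear ones. Streaming algorithms can be linearized when deletions are allowed [11], but a feed cannot be taken out of a blend. We know of no earlier bound that covers nonlinear properties and several measurements, uniformly in the number of components.

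In this paper we prove such bounds. Nothing is assumed about the form or regularity of the black box. Theorem 1 reduces an integrated model to the same number of linear indices. Theorem 2 passes from two-feed blends to any number of feeds. Theorem 3 gives lower bounds, and Theorem 4 treats on-line learning of API gravity.

## II. Blending Models

A *stock* is a point of a compact convex set $K\subset\mathbb R^N$ of compositions. The number $N$ is arbitrary and appears in none of our upper bounds. A *recipe* consists of feeds $c_1,\dots,c_n\in K$ and fractions $x_i\ge0$ with sum one. Its *blend* is $\sum x_ic_i$.

The plant measures an *assay* $F:K\to\mathbb R^d$, where $d\ge1$ and $F$ is continuous. The *property* $P$ maps $K$ to a finite-dimensional space with the maximum norm $\|\cdot\|$. It may or may not be part of the assay. We assume that, for some $L>0$,

$$\|P(ta+(1-t)w)-P(tb+(1-t)w)\|\le Lt \tag{1}$$

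for all $a,b,w\in K$ and $t\in[0,1]$. We call the passage between these two blends an *exchange* of a fraction $t$ of $a$ for $b$.

A *black box with error* $\varepsilon$ is any function $\Phi$ such that

$$\Big\|P\Big(\sum x_ic_i\Big)-\Phi\big(x,F(c_1),\dots,F(c_n)\big)\Big\|\le\varepsilon. \tag{2}$$

It is an *integrated model* if (2) holds for all recipes. It is a *distributed model* if (2) holds for all recipes with $n=2$. In both cases the feeds range over all of $K$, so they may themselves be blends.

An *index rule* with $d$ indices is a predictor of the form

$$g\Big(\sum x_i\,\psi(F(c_i))\Big),\qquad \psi:F(K)\to\mathbb R^d. \tag{3}$$

We also consider predictors $g(\Lambda c)$, where $\Lambda:\mathbb R^N\to\mathbb R^d$ is linear. The coordinates of $\Lambda$ are *linear indices*: they obey the ideal mixing rule exactly.

A pair of stocks $(a,b)$ is *exchangeable* if the left side of (1) is at most $2\varepsilon$ for all $t$ and $w$. Under a distributed model, two stocks with the same assay are exchangeable. Under an integrated model, so is every pair in the compact set

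$$\Pi=\operatorname{conv}\{(c,c')\in K\times K:F(c)=F(c')\},$$

because the two blends being compared have recipes with identical fractions and assays.

We write $B=K-K$, $V=\operatorname{span}B$ and $Z_0=\{c-c':F(c)=F(c')\}$. A linear map $A:\mathbb R^k\to V$ is *admissible* if it sends the Euclidean unit ball into $B$. Put $\tau=1/(d+1)$, so that $(1-\tau)^d\ge1/e$. If $A:\mathbb R^d\to V$ is admissible and $v\in B$, the Cauchy–Schwarz inequality shows that

$$A_v(\theta,t)=\sqrt{1-\tau}\,A\theta+\sqrt\tau\,tv \tag{4}$$

is admissible on $\mathbb R^{d+1}$. Throughout, $\log$ has base 2.

## III. Modeling of Blending via Linear Indices

Two lemmas are needed. The first says that a small amount of an added stock can be reused, like a catalyst, to turn one blend into another. It is a quantitative relative of the cancellation law of Lieb and Yngvason [12].

*Lemma 1:* Let $u,u',a_j,b_j\in K$ and $u-u'=\sum_{j=1}^J\lambda_j(a_j-b_j)$ with $\lambda_j>0$. Let $s_j>0$ and $s=\sum s_j<1$. Then $(1-s)u+\sum s_ja_j$ can be turned into $(1-s)u'+\sum s_ja_j$ by exchanges. For each $j$, the process uses $\lceil(1-s)\lambda_j/s_j\rceil$ exchanges of $a_j$ for $b_j$, each of a fraction at most $s_j$.

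*Proof:* For $0\le t\le1$ and $0\le m_j\le s_j$, consider the stock

$$(1-s)\big((1-t)u+tu'\big)+\sum_j\big((s_j-m_j)a_j+m_jb_j\big).$$

Raising $t$ by $\Delta$ while lowering every $m_j$ by $(1-s)\lambda_j\Delta$ leaves this stock unchanged. Start from $t=0$ and all $m_j=0$, and run $t$ up to 1 in this way. Whenever $m_j=0$ and $t<1$, raise $m_j$ to $\min\{s_j,(1-s)\lambda_j(1-t)\}$. This is one exchange. The process ends with all $m_j=0$, after the stated number of exchanges. ∎

The second lemma is the only place in this section where continuity of the assay is used to produce equal readings. It follows the use of Borsuk's theorem in [9].

*Lemma 2:* If $A:\mathbb R^{d+1}\to V$ is admissible, then $A\theta\in Z_0$ for some unit vector $\theta$.

*Proof:* Fix $\delta>0$. Take a finite continuous partition of unity $\varphi_j$ on the unit sphere, with $\varphi_j$ supported within distance $\delta$ of a unit vector $\theta_j$. Write $A\theta_j=a_j-b_j$ with $a_j,b_j\in K$, and put

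$$c(\theta)=\tfrac12\sum_j\big(\varphi_j(\theta)a_j+\varphi_j(-\theta)b_j\big)\in K.$$

Then $c(\theta)-c(-\theta)=A\theta+O(\delta)$ uniformly in $\theta$. By the Borsuk–Ulam theorem, $F(c(\theta))=F(c(-\theta))$ for some $\theta$. Let $\delta\to0$ and use the compactness of $Z_0$ and of the sphere. ∎

Given $\Lambda$, we say that an index value $y$ has *depth* $\rho\in(0,1]$ if every $a\in K$ admits a $\gamma\in K$ with $\Lambda(\rho a+(1-\rho)\gamma)=y$. In words, the target $y$ can absorb a fraction $\rho$ of any stock.

*Theorem 1:* Let $\kappa=e(d+1)$. There is a linear map $\Lambda:\mathbb R^N\to\mathbb R^d$, depending only on $K$ and $F$, with the following property. If $P$ satisfies (1) and has an integrated model with error $\varepsilon$, then there is a function $g$ such that

$$\|P(c)-g(\Lambda c)\|\le2\sqrt{\kappa\varepsilon L}\qquad\text{for all }c\in K. \tag{5}$$

Moreover:

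1) Some rule (3) has error at most $2\sqrt{\kappa\varepsilon L}+2\varepsilon$ on every recipe.

2) If $0<\varepsilon\le L$ and $\Lambda c$ has depth $\rho$, the left side of (5) is at most $\varepsilon\big(3+5\kappa\rho^{-1}\ln(L/\varepsilon)\big)$.

3) If the coordinates of $P$ are polynomials of degree at most $k$, the left side of (5) is at most $2(k+1)^2\kappa\varepsilon$.

*Proof:* We first construct $\Lambda$ so that, for $u,u'\in K$,

$$\Lambda u=\Lambda u'\ \Longrightarrow\ u-u'=\kappa(a-b)\ \text{ for some }(a,b)\in\Pi. \tag{6}$$

This step is Ullrich's determinant argument [10], combined with Lemma 2.

If $\dim V\le d$, take $\Lambda$ injective on $V$. Otherwise let $Z=\operatorname{conv}Z_0$ and $U=Z+\delta B$, where $\delta>0$. Maximize $|\det TA|$ over admissible $A:\mathbb R^d\to V$ and linear $T:V\to\mathbb R^d$ that send $U$ into the Euclidean unit ball. Let $(A,T)$ attain the maximum $D>0$.

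Take $v\in B\cap\ker T$ and a linear functional $f$ with $|f|\le1$ on $U$. The map $T'=(\sqrt{1-\tau}\,T,\sqrt\tau f)$ sends $U$ into the unit ball. Since $Tv=0$, the matrix $T'A_v$ is block triangular, and

$$|\det T'A_v|=(1-\tau)^d\tau D|f(v)|\ge D|f(v)|/\kappa.$$

By Lemma 2, the smallest singular value of $T'A_v$ is at most 1. The product of the other $d$ is at most $D$, since compressing to their singular subspaces gives a competitor in the maximization. Hence $|f(v)|\le\kappa$ for every such $f$, and $v\in\kappa U$.

Let $\delta\to0$ along a sequence for which $\ker T$ converges to a subspace $E$ of codimension $d$ in $V$. A point of $E$ interior to $B$ is a limit of points of $B\cap\ker T$, so it lies in $\kappa Z$. By closure, $E\cap B\subset\kappa Z$. Any $\Lambda$ with $V\cap\ker\Lambda=E$ satisfies (6).

Define each coordinate of $g(y)$ as the midpoint of the range of that coordinate of $P$ on the fiber $Y=\{c\in K:\Lambda c=y\}$. It remains to bound $\frac12\|P(u)-P(u')\|$ for $u,u'\in Y$.

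Apply Lemma 1 to (6). Since $\lceil(1-s)\kappa/s\rceil\le\kappa/s$, we get

$$\|P((1-s)u+sa)-P((1-s)u'+sa)\|\le2\varepsilon\kappa/s,\qquad0<s<1. \tag{7}$$

By (1), $\|P(u)-P(u')\|\le2Ls+2\varepsilon\kappa/s$. Taking $s=\sqrt{\kappa\varepsilon/L}$ gives (5). If $\varepsilon=0$, let $s\to0$ instead. If $\kappa\varepsilon\ge L$, (5) follows directly from (1).

For 1), choose a stock $\hat c(p)$ with assay $p$ for each $p\in F(K)$, and put $\psi(p)=\Lambda\hat c(p)$. By (2), replacing every feed $c_i$ by $\hat c(F(c_i))$ changes the property of the blend by at most $2\varepsilon$. Apply (5) to the new blend.

For 2), associate with each $\beta\in Y$ the set of points of $Y$ of the form

$$\tfrac\rho2a+\tfrac\rho2a'+(1-\rho)\gamma,$$

where $\gamma\in K$ and $(a,b),(a',b')\in\Pi$ satisfy

$$\kappa(a-b)=u-\beta,\qquad\kappa(a'-b')=u'-\beta.$$

This set is nonempty by (6) and the definition of depth. The correspondence has a compact convex graph, so Kakutani's theorem gives a fixed point $\beta$.

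The stock $u_t=(1-t)u+t\beta$ now contains a fraction $t\rho/2$ of $a$. Exchanging a fraction $m\le t\rho/2$ of $a$ for $b$ turns $u_t$ into $u_{t+m/\kappa}$. Thus one exchange can multiply $t$ by $1+\rho/(2\kappa)$. We pass from $t=\varepsilon/L$ to $t=1$ in at most $1+2.5\kappa\rho^{-1}\ln(L/\varepsilon)$ exchanges. Also $\|P(u)-P(u_{\varepsilon/L})\|\le\varepsilon$. So $\|P(u)-P(\beta)\|$ obeys the bound in 2), and the same holds for $u'$.

For 3), take one coordinate of the difference in (7) and multiply it by $s$. The result is a polynomial of degree at most $k+1$, bounded by $2\varepsilon\kappa$ on $[0,1]$. Its derivative at zero is that coordinate of $P(u)-P(u')$. Markov's inequality for polynomials bounds this derivative by $4(k+1)^2\kappa\varepsilon$. ∎

*Remark 1:* One map $\Lambda$ serves every property that the assay can predict. By 2), the square root is needed only near the boundary of the attainable index range. By 3), it disappears for polynomials of bounded degree in the composition, such as quadratic interaction models.

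*Remark 2:* Suppose the feeds have linear costs. Minimizing the cost at a given value of $\Lambda$ is a linear program with $d+1$ equality constraints. Hence any recipe can be replaced by one that uses at most $d+1$ of its feeds, costs no more, and changes the property by at most $4\sqrt{\kappa\varepsilon L}$.

We next assume only a distributed model. Pairs in $\Pi$ need no longer be exchangeable, so the preceding convexity argument is unavailable. We replace it by a volume argument for a nonconvex gauge. The last step uses Kalton's idea [13] that the defect of a nearly linear map accumulates along a binary tree. Let $H(x)=-\sum x_i\log x_i$, which is at most $\log n$.

*Theorem 2:* Let $P$ satisfy (1) and have a distributed model with error $\varepsilon>0$. There is one rule (3), with $d$ indices, whose error on every recipe is at most

$$200\,(d+1)^{7/4}\sqrt{\varepsilon L\,(1+H(x))}. \tag{8}$$

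*Proof:* Let $Z_1$ be the set of differences of exchangeable pairs. It is symmetric, contains $Z_0$, and lies in $B$. It also contains $\delta B$, where $\delta=\min\{1,\varepsilon/L\}$, because $(\delta a+(1-\delta)b,\,b)$ is exchangeable by (1). For $v\in V$ define

$$q(v)=\inf\Big\{\sum_j\sqrt{\lambda_j}:\ v=\sum_j\lambda_jz_j,\ \lambda_j>0,\ z_j\in Z_1\Big\},$$

where the sums are finite. Then $q$ is subadditive and $q(\lambda v)=\sqrt{|\lambda|}\,q(v)$. If $\|\cdot\|_B$ is the norm with unit ball $B$, then $\|v\|_B\le q(v)^2\le\|v\|_B/\delta$. In particular, $q$ is continuous.

*Step 1: the gauge controls the property.* We claim that

$$\|P(u)-P(u')\|\le5\sqrt{\varepsilon L}\;q(u-u'),\qquad u,u'\in K. \tag{9}$$

Take a representation of $u-u'$ as above. Put $s_j=\sqrt{\lambda_j\varepsilon/L}$ and $s=\sum s_j$. If $s\ge1$, the left side of (9) is at most $L\le Ls$. Otherwise apply Lemma 1. Diluting $u$ and $u'$ costs at most $2Ls$. For each $j$, bound one exchange by $Ls_j$ and each of the others by $2\varepsilon$. The total is at most

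$$2Ls+\sum_j\big(Ls_j+2\varepsilon\lambda_j/s_j\big)=5\sqrt{\varepsilon L}\sum_j\sqrt{\lambda_j}.$$

Taking the infimum proves (9).

*Step 2: choice of indices.* We construct a linear map $A:\mathbb R^d\to V$ such that

$$\inf_\theta q(v-A\theta)<7(d+1)^{5/4}\qquad\text{for all }v\in B. \tag{10}$$

If $\dim V\le d$, any surjection works. Otherwise define, for linear $A:\mathbb R^k\to V$,

$$\mu(A)=\sup_{y\in V}\operatorname{vol}_k\{\theta:q(y+A\theta)\le1\}.$$

Let $\mu_*$ be the infimum of $\mu(A)$ over admissible $A:\mathbb R^d\to V$. It is positive, since $q(A\theta)\le1$ for $|\theta|\le\delta$. It is finite, since $\mu(A)$ is finite for injective $A$. Choose an admissible $A$ with $\mu(A)\le2\mu_*$.

Fix $v\in B$ and let $\sigma$ be the infimum in (10). We may assume $\sigma>0$. We estimate $\mu(A_v)$ in two ways.

For the upper bound, take two points $(\theta,t)$ and $(\theta',t')$ of a set $\{q(y+A_v\,\cdot)\le1\}$. Subadditivity gives $(\sqrt\tau\,|t-t'|)^{1/2}\sigma\le2$. So $t$ ranges over an interval of length at most $4/(\sqrt\tau\sigma^2)$. Each slice with fixed $t$ has volume at most $(1-\tau)^{-d/2}\mu(A)\le2\sqrt e\,\mu_*$. Therefore

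$$\mu(A_v)\le\frac{8\sqrt e\,\mu_*}{\sqrt\tau\,\sigma^2}.$$

For the lower bound, Lemma 2 gives a unit vector $\theta_0$ with $q(A_v\theta_0)\le1$. The restriction of $A_v$ to $\theta_0^\perp$ is admissible. If $\theta\perp\theta_0$, $q(y+A_v\theta)\le1$ and $|t|\le\tau^2$, then

$$q\Big((1-\tau)^2y+A_v\big((1-\tau)^2\theta+t\theta_0\big)\Big)\le(1-\tau)+\tau=1.$$

Therefore

$$\mu(A_v)\ge2\tau^2(1-\tau)^{2d}\mu_*\ge2\tau^2\mu_*/e^2.$$

Together the two bounds give $\sigma^2\le4e^{5/2}(d+1)^{5/2}<49(d+1)^{5/2}$, which is (10).

Fix $c_0\in K$, and choose stocks $\hat c(p)$ with assay $p$ as before. Define $\psi(p)$ by applying (10) to $\hat c(p)-c_0$. Write

$$\phi(c)=\psi(F(c)),\qquad r(c)=c-c_0-A\phi(c).$$

Since $c-\hat c(F(c))\in Z_0$, we have

$$q(r(c))\le q_0:=8(d+1)^{5/4}\qquad\text{for all }c\in K. \tag{11}$$

*Step 3: many feeds.* Consider a recipe with positive fractions, blend $u$ and index $y=\sum x_i\phi(c_i)$. Arrange its feeds as the leaves of a Huffman tree. At each internal node $G$, let $x_G$ be the total fraction of the feeds below it, and let $c_G$ be their blend. Then $W=\sum_Gx_G$ is the mean depth of a leaf, so $W\le H(x)+1$.

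Write $c_G=tc'+(1-t)c''$, where $c'$ and $c''$ belong to the two children of $G$. Put

$$\xi_G=\phi(c_G)-t\phi(c')-(1-t)\phi(c'')\in\mathbb R^d.$$

Then $A\xi_G=tr(c')+(1-t)r(c'')-r(c_G)$, so $q(A\xi_G)\le3q_0$. Telescoping gives

$$\phi(u)-y=\sum_Gx_G\xi_G.$$

This identity lies in $\mathbb R^d$. By Carathéodory's theorem, its right side is $W$ times a convex combination of at most $d+1$ of the $\xi_G$. The Cauchy–Schwarz inequality now gives

$$q\big(A(\phi(u)-y)\big)\le3q_0\sqrt{(d+1)W}. \tag{12}$$

Again by Carathéodory's theorem, each $y\in\operatorname{conv}\phi(K)$ is the index of a recipe with at most $d+1$ feeds. Fix one, call its blend $u_y$, and define $g(y)=P(u_y)$. By (11),

$$q(u_y-c_0-Ay)\le q_0\sqrt{d+1}.$$

Also $u-c_0-Ay=r(u)+A(\phi(u)-y)$. Hence (11) and (12) give

$$q(u-u_y)\le5q_0\sqrt{(d+1)(1+H(x))}.$$

Substituting in (9) proves (8). ∎

The next theorem shows that the losses in Theorems 1 and 2 are real.

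*Theorem 3:* There is an absolute constant $c_*>0$ such that the following hold.

1) For $d\ge3$ and $0<\varepsilon\le1/d$, there are $K,F,P$ with $L=1$ and an integrated model with error $\varepsilon$, such that every predictor $g(\Lambda c)$ with $d$ linear indices has error at least $c_*\sqrt{d\varepsilon}$.

2) For $d=3$ and $0<\varepsilon\le1$, there are $K,F,P$ with $L=1$ and an integrated model with error $\varepsilon$, such that every rule (3) with three indices has error at least $c_*\sqrt\varepsilon$.

3) For $n\ge2$, there is a scalar $P=F$ with $L=4$ and a distributed model with error $2/\log n$, such that every rule (3) with $d'$ indices has error at least
$$\frac12\Big(1-\frac{\log(2d'+2)}{\log n}\Big)$$
on some recipe with at most $n$ feeds.

*Proof:* 1) Put $k=\lfloor(d-3)/4\rfloor$ and $m=d-1-2k$. Then $k+1\ge d/12$ and $m-1\ge d/3$. A maximal $1/28$-separated set in the unit ball of $\mathbb R^{m-1}$ has $M\ge28^{m-1}>3^d$ points. Lift them to unit vectors $a_1,\dots,a_M\in\mathbb R^m$.

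For $|z|\le1$ put $s_j(z)=1-\langle a_j,z\rangle$, and let $s_0=10^{-4}$. The caps $\{s_j<s_0\}$ are disjoint, because $|z-a_j|^2\le2s_j(z)$. With $h=s_0\sqrt{d\varepsilon}\le s_0$, define

$$K=\{z\in\mathbb R^m:|z|\le1\}\times\Big\{\nu\in\mathbb R^M:\nu\ge0,\ \sum\nu_j\le1\Big\},$$

$$P(z,\nu)=\frac13\sum_j(h-s_j(z))_+\,\nu_j.$$

At most one term is nonzero, and (1) holds with $L=1$.

Let $\hat\nu_j=(\nu_j-\nu_{(k+1)})_+$, where $\nu_{(k+1)}$ is the $(k+1)$-th largest coordinate of $\nu$. This is a continuous form of the Misra–Gries summary [14]. It has at most $k$ nonzero entries, and $|\nu_j-\hat\nu_j|\le1/(k+1)$. By the Vandermonde determinant, the $2k$ moments $\sum_jj^i\hat\nu_j$, $0\le i<2k$, determine $\hat\nu$. Let the assay consist of these moments, the vector $z$, and the number $\sum_j(s_0-s_j(z))_+\nu_j$. It is continuous and has $d$ coordinates.

The assays of the feeds determine the $z$-coordinate $\bar z$ of the blend. If $s_j(\bar z)\ge h$ for all $j$, the property is zero. Otherwise $s_j(\bar z)<h$ for exactly one $j$. Feeds inside cap $j$ reveal $\nu_j$ exactly. The others have total fraction at most $h/s_0$, and reveal $\nu_j$ to within $1/(k+1)$. So there is an integrated model with error at most

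$$\frac{h^2}{3s_0(k+1)}\le4s_0\varepsilon\le\varepsilon.$$

Now restrict any $\Lambda$ to the $\nu$-coordinates. Let $C$ be the symmetric convex hull of its columns $\Lambda e_j$. Since $M>3^d$, comparison of volumes shows that two distinct columns $i,j$ differ by an element of $C$. So the kernel contains $w=e_i-e_j-w'$ with $\|w'\|_1\le1$. Then $\|w\|_1\le3$ and $w_i-w_j\ge1$, so $|w_l|\ge1/2$ for some $l$.

Let $w_\pm$ be the positive and negative parts of $w$. The stocks $(a_l,w_+/3)$ and $(a_l,w_-/3)$ have the same indices, and their properties differ by at least $h/18$. Every $g$ therefore has error at least $h/36$.

2) Let $K$ be the simplex on six components. Use coordinates $z_1+z_2+z_3=1$ and $0\le w_k\le z_k$ for $k=1,2,3$. Put

$$f_1=w_2+w_3,\qquad f_2=2w_1+w_3,\qquad f_3=w_1+w_2,$$

$$F=(z_1,z_2,F_3),\qquad F_3=(1+z_3)w_1+w_2+(1-z_1/2)w_3.$$

Direct computation gives

$$|F_3-f_1|\le2z_1,\qquad\Big|\frac{F_3}{1-z_1/2}-f_2\Big|\le2z_2,\qquad|F_3-f_3|\le2z_3.$$

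So the assays of the feeds determine $f_k$ of the blend to within twice its $z_k$.

Let $h=\sqrt\varepsilon/10$, and let $P$ have the six coordinates $z_k$ and $(h-z_k)_+f_k$. It satisfies (1) with $L=4$ and has an integrated model with error $2h^2$. Dividing $P$ by 4 at the end gives the stated normalization.

Suppose a rule (3) has error $\eta\le\gamma h$, where $\gamma$ is small. Applied to recipes of pure components, it gives a predictor $g(\Lambda c)$ with error $\eta$. The kernel of $\Lambda$ in the five-dimensional space $V$ contains a plane $E$. Write its vectors as $(\zeta,\omega)$ in the coordinates $(z,w)$, with the maximum norm. Moving from the center of $K$ by $1/20$ of a unit vector of $E$ shows that $\|\zeta\|\le40\eta$ for every such vector.

For each $k$, choose a unit vector of $E$ with $\omega_k=0$. Start from the stock with $z_k=h/2$, the other two $z$-coordinates equal, and $w=z/2$. Move by $1/20$ of the chosen vector. For $\gamma\le1/8$ this stays in $K$ and keeps $z_k<h$. The coordinate $(h-z_k)_+f_k$ changes by $hf_k(\omega)/40$, up to an error of $4\eta$. Its change is at most $2\eta$, so $|f_k(\omega)|\le240\gamma$.

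Thus the three chosen vectors lie within $O(\gamma)$ of vectors with $\zeta=0$ and, up to sign,

$$\omega=(0,1,-1),\qquad(\tfrac12,0,-1),\qquad(1,-1,0).$$

These are linearly independent. For a small absolute $\gamma$, this contradicts $\dim E=2$.

3) We adapt Ribe's entropy example [15]. On the simplex with $n$ vertices, let

$$\tilde H(c)=-\sum_jc_j\log(c_j+1/n),\qquad P=F=\tilde H/\log n.$$

The partial derivatives of $\tilde H$ lie in $[-3,\log n]$, so (1) holds with $L=4$. Jensen's inequality gives $0\le H-\tilde H\le1$. The entropy of a two-feed blend exceeds the average entropy of its feeds by an amount in $[0,1]$. Hence the ideal mixing rule is a distributed model with error $2/\log n$.

The uniform blend of the $n$ pure components has $P=1-1/\log n$. By Carathéodory's theorem, a recipe of at most $d'+1$ pure components has the same index. Its property is at most $\log(d'+1)/\log n$. The rule errs on one of the two recipes by at least half the difference. ∎

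*Remark 3:* Part 1) shows that (5) has the optimal order in both $d$ and $\varepsilon$. For the wider class of rules (3), part 2) establishes the optimality of the exponent of $\varepsilon$ only. For fixed $d$ and $L$, Theorem 2 gives a small error while $\log n$ is small compared with $1/\varepsilon$. Part 3) shows that the error can be of order one when $\log n=2/\varepsilon$. We do not claim that the exponent $7/4$ is optimal.

## IV. Application Study

We return to the plant of [2], where API gravity is predicted from the API gravities of the feeds. Here $P=F$ is scalar. In this case the loss is only a constant factor, and the index can be learned on line. The study is theoretical and uses no plant data.

Let $P$ satisfy (1) and have the known range $[0,R]$, after a shift. Let $0<h\le\varepsilon$, with $M=R/h$ a positive integer. Fix $n\ge2$. We assume a black box with error $\varepsilon$ for recipes of at most $n$ feeds, which remains valid when each feed reading is wrong by at most $h$.

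Each day the learner receives fractions $x_i$ for at most $n$ feeds. It also receives their readings $k_ih$, with $k_i\in\{0,\dots,M\}$, each accurate to $h$. It predicts $\hat y$, and then sees a measurement $y$ of the blend, accurate to $\varepsilon$. The recipes and measurement errors are otherwise arbitrary.

The weights $w_k$ estimate the index at level $kh$, with $w_0=0$. Observations constrain such weights linearly, as in the fitting of generators in [16]. We combine this with centroid cuts, as used for threshold gates in [17]. Start with

$$S=\{w\in\mathbb R^M:0\le w_1\le\dots\le w_M\le1\},$$

and proceed as follows each day.

1) Let $w$ be the centroid of $S$. Choose $j\in\{0,\dots,M-1\}$ with $w_j\le\sum x_iw_{k_i}\le w_{j+1}$, and predict $\hat y=jh$.

2) If $|\hat y-y|\le6\varepsilon$, make no update.

3) Otherwise intersect $S$ with $\{v:\ell(v)\ge0\}$, where $v_0=0$ and

$$\ell(v)=\begin{cases}v_j-\sum x_iv_{k_i},&\hat y-y>6\varepsilon,\\[2pt] \sum x_iv_{k_i}-v_{j+1},&\hat y-y<-6\varepsilon.\end{cases}$$

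*Theorem 4:* Under these assumptions, a rule with one index has error at most $2\varepsilon$ on recipes of at most $n$ feeds. The learning law keeps its weights in $[0,1]$, and $|\hat y-y|\le6\varepsilon$ on all but at most

$$2.2\,\frac Rh\,\ln\frac{eL}R \tag{13}$$

days. For $L=3R/2$ and $h=\varepsilon/3$, this is less than $10R/\varepsilon$. With these parameters, every deterministic learner can be forced to err by more than $6\varepsilon$ on $\lfloor R/(25\varepsilon)\rfloor$ days.

*Proof:* We use two reference stocks, as in utility theory [5]. Choose $a,b\in K$ with $P(a)=0$ and $P(b)=R$. Put

$$c(t)=(1-t)a+tb,\qquad g(t)=P(c(t)),\qquad\psi_k=\min\{t:g(t)=kh\}.$$

The function $g$ is $L$-Lipschitz. So $\psi_0=0$ and $\psi_k-\psi_{k-1}\ge h/L$.

Replace each feed by $c(\psi_{k_i})$, for which the same reading is valid. The property of the original blend is then within $2\varepsilon$ of $g(u)$, where $u=\sum x_i\psi_{k_i}$. This proves the first assertion, and it gives $|y-g(u)|\le3\varepsilon$.

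We claim that

$$|kh-g(u)|>2\varepsilon\ \Longrightarrow\ (\psi_k-u)\operatorname{sign}(kh-g(u))>2\varepsilon/L. \tag{14}$$

By the Lipschitz bound, only the sign needs proof. If $kh<g(u)$, continuity gives $\psi_k<u$. Suppose $kh>g(u)+2\varepsilon$ and $\psi_k\le u$. There is $t\ge u$ with $g(t)=kh$. Then $c(u)$ is a blend of $c(\psi_k)$ and $c(t)$, both of property $kh$. Comparing it with the blend of $c(\psi_k)$ with itself gives $|g(u)-kh|\le2\varepsilon$, a contradiction. This proves (14).

At an update, either $jh>g(u)+3\varepsilon$ or $(j+1)h<g(u)-2\varepsilon$, according to the sign of the error. In both cases (14) gives $\ell(\psi)>2\varepsilon/L$, while $\ell(w)\le0$.

The box $\prod_{k=1}^M[\psi_k-h/L,\psi_k]$ lies in the initial set $S$. On this box, $\ell$ differs from $\ell(\psi)$ by at most $h/L$. Hence no update removes any part of it.

Grünbaum's theorem [18] states that a closed half-space bounded by a hyperplane through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. After $T$ updates, therefore,

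$$(1-1/e)^T/M!\ge(h/L)^M.$$

Using $M!\ge(M/e)^M$ and $Mh=R$ gives (13).

For the lower bound, let $T=\lfloor R/(25\varepsilon)\rfloor\ge1$ and $K=[0,1]$. Let $P$ equal $Rt$ at the multiples of $1/T$. At the $T$ midpoints let it equal $Rt\pm R/(4T)$, with freely chosen signs, and interpolate linearly. Its slopes are $R/2$ and $3R/2$. The black box $P(\sum x_iP^{-1}(p_i))$, with readings clipped to $[0,R]$, has error at most $3h=\varepsilon$.

Blend the stocks 0 and 1 to reach each midpoint in turn. The two possible outputs differ by $R/(2T)>12\varepsilon$, and earlier days reveal nothing about the sign. One choice of sign therefore forces an error above $6\varepsilon$ on each day. ∎

*Remark 4:* The dead zone in [2] contains the Taylor remainder of the network. Here it is six times the error of any black box that meets the assumptions. The bound (13) counts updates, not the cost of computing centroids.

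## V. Conclusion

If finitely many continuous measurements predict a Lipschitz property of all blends accurately, the same number of linear indices predicts it too. We have found the optimal worst-case order of the loss for $d\ge3$. For fixed $d$ and $L$, accuracy on two-feed blends already yields an index rule for exponentially many feeds. With one self-predicted property, the rule can be learned by a dead-zone law. With several measurements our results prove existence only, and efficient identification of the indices remains open.
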